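\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE Tracing all Pareto optimal points from one initial value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolten, Doganay, Gottschalk and Klamroth trace locally Pareto optimal points by integrating an ordinary differential equation (ODE) in the weight of a weighted sum scalarization. Their curve ends where the Hessian degenerates, and it may miss the Pareto set entirely. We show that the same ODE, integrated along complex weights, recovers the whole Pareto critical set from one initial value, including nonconvex parts and disconnected components. This holds for any number of criteria. It is exact for almost every polynomial problem and for generic entire objectives, and it holds for every smooth problem on a box after an arbitrarily small perturbation. For analytic objectives, a perturbation of size $\varepsilon$ can be drawn in advance as a polynomial of degree $O(\log(1/\varepsilon))$, and this order is optimal. For two criteria we give a randomized Runge-Kutta scheme that keeps its full order on the whole Pareto critical set. An example shows that both the complex weights and the perturbation are needed.
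\end{abstract}

\section{Introduction}
A decision maker who weighs conflicting criteria needs to see all trade-offs that cannot be improved. Continuation methods compute such trade-offs by following the optimality conditions away from one known solution. In nonconvex problems, however, the Pareto critical set usually has several components, and the component of the known solution may be completely dominated. In this paper we ask whether continuation from a single point can nevertheless find everything.

Continuation for multi-criteria problems is developed in \cite{RHW,Hil,Pot}. Bolten, Doganay, Gottschalk and Klamroth \cite{BDGK} differentiate the optimality condition of the weighted sum with respect to the weight. Their main theorem \cite[Theorem~2]{BDGK} shows that the resulting ODE traces locally Pareto optimal points as long as the Hessian stays positive definite. Complexity bounds for path following are known under strong convexity \cite{BDK,LG}, and a Riemannian method is analyzed in \cite{LAC} for scalarizations with unique nondegenerate minimizers. Under a rank condition one can also pass singular Hessians \cite{Hil}. The closest work on our question is by Manoj, Kavousanakis, Liu and Kevrekidis \cite{MKLK}. They join seemingly disconnected branches by letting a real weight pass through infinity, and they leave intrinsically disconnected critical sets open. Existing global methods instead use, for example, meshes of the decision space \cite{Lov}, moment relaxations \cite{MHL} or elimination \cite{RVDM}.

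We treat the disconnected case by moving the weights through the complex domain. The use of complex loops to find new solutions is the monodromy method of numerical algebraic geometry \cite{SVW,Duff}. It was applied to critical points of algebraic objectives in \cite{MR}, where the loops run through a space of problem data. Here the objectives stay fixed and only the weights move. For rational objectives our result follows from Bertini's theorem and standard monodromy arguments. Most of the work concerns general analytic objectives, where that theorem is not available and trajectories can leave the domain of definition. We control the boundary by dominating terms of high degree, an idea used for square systems in \cite{GZ}. We combine it with a fibration argument as in \cite{Lam} and an estimate of the distance to ill-posed problems in the spirit of \cite{Dem}.

Section~\ref{sec:ode} contains the theory. After fixing notation (Section~\ref{sec:notation}) and the complex ODE (Section~\ref{sec:complex}), we treat rational objectives (Section~\ref{sec:rational}) and analytic objectives (Section~\ref{sec:analytic}). Section~\ref{sec:smooth} derives Theorem~\ref{thm:main}, the global counterpart of \cite[Theorem~2]{BDGK} under the same hypotheses. Numerical integration is the subject of Section~\ref{sec:num}, and Section~\ref{sec:example} shows in which respects the results are sharp.

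\section{Complete Pareto tracing using ODEs}\label{sec:ode}

\subsection{Some notation}\label{sec:notation}
Let $J=(J_0,\dots,J_m)$, $m\ge1$, be objective functions of $x\in\R^n$. The bi-criteria case is $m=1$. For $w\in\C^{m+1}$ we put $J_w=\sum_jw_jJ_j$, and for $\lambda\in\C^m$ we put
\[
J_\lambda=J_0+\sum_{j=1}^m\lambda_j(J_j-J_0).
\]
Thus $\lambda$ parameterizes the weights with $\sum_jw_j=1$. Let $\Delta=\{\lambda\in\R^m:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$.

A point $x'$ \emph{dominates} $x$ if $J(x')\le J(x)$ componentwise and $J(x')\ne J(x)$. A point is \emph{(locally) Pareto optimal} if no (nearby) point dominates it. Such points are \emph{Pareto critical}, that is, $\nabla J_\lambda(x)=0$ for some $\lambda\in\Delta$. If in addition $\nabla^2J_\lambda(x)$ is positive definite, then $x$ satisfies the \emph{strict second order conditions} for $J_\lambda$.

We write $u\cdot v=\sum_iu_iv_i$, without conjugation, and $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $K\subset\R^n$ is a compact box with nonempty interior, and
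\[
\|J\|_K=\max_j\max_{x\in K}\max\{|J_j(x)|,\|\nabla J_j(x)\|,\|\nabla^2J_j(x)\|\}.
\]
A holomorphic function is called \emph{real} if it is real at real points. We often use that a proper analytic subset of a connected complex manifold has a connected and dense complement. We also use that the real zeros of a nonzero holomorphic function on a polydisc form a null set.

\subsection{The ODE for complex weights}\label{sec:complex}
Let $J$ be holomorphic on a domain $U\subseteq\C^n$, and let $\lambda(t)$ be a piecewise smooth path in $\C^m$. We consider
\begin{equation}\label{eq:ode}
\dot x=\bigl(\nabla^2J_{\lambda(t)}(x)\bigr)^{-1}\sum_{j=1}^m\dot\lambda_j(t)\bigl(\nabla J_0(x)-\nabla J_j(x)\bigr).
\end{equation}
Solutions must stay in $U$ and keep the Hessian invertible. For $m=1$ and $\lambda(t)=t$ this is the ODE of \cite{BDGK}. The residual $\nabla J_\lambda(x)$ is constant along solutions. We set
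\[
X(J)=\{(x,\lambda)\in U\times\C^m:\nabla J_\lambda(x)=0\}.
\]
A point of $X(J)$ is \emph{regular} if $\nabla^2J_\lambda(x)$ is invertible. It satisfies the \emph{rank condition} if the Jacobian of $\nabla J_\lambda(x)$ with respect to $(x,\lambda)$ has rank $n$.

\begin{definition}
$J$ is \emph{completely traceable} in $U$ if $X(J)$ is connected, contains a regular point, and satisfies the rank condition everywhere.
\end{definition}

\begin{lemma}\label{lem:trace}
Let $J$ be real and completely traceable in $U$, and let $(x_0,\lambda_0)\in X(J)$ be regular.
\begin{itemize}
\item[(i)] For every regular $(x,\lambda)\in X(J)$ there is a polygonal path from $\lambda_0$ to $\lambda$ along which the solution of \eqref{eq:ode} started at $x_0$ exists and ends at $x$.
\item[(ii)] Every real point of $X(J)$ is a limit of real points reached in this way. In particular, every Pareto critical point in $U\cap\R^n$ is traced or is a limit of traced real points.
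\end{itemize}
\end{lemma}
\begin{proof}
(i) $X(J)$ is a connected complex manifold of dimension $m$ on which $\det\nabla^2J_\lambda(x)$ does not vanish identically. Hence the set of regular points is connected. Locally it is the graph of a holomorphic function of $\lambda$, and following this graph solves \eqref{eq:ode}. Being joined by a solution along a polygonal path is therefore an equivalence relation with open classes, so there is only one class.

(ii) Near a real point, the implicit function theorem gives a chart of $X(J)$ in which the real points correspond to an open subset of $\R^m$. The determinant cannot vanish on all of it.
\end{proof}

\subsection{Rational objectives and generic entire objectives}\label{sec:rational}
For $a=(a_0,\dots,a_m)\in(\C^n)^{m+1}$ let $J^a_j(x)=J_j(x)+a_j\cdot x$. We define $a_w$ and $a_\lambda$ in the same way as $J_w$ and $J_\lambda$. A statement holds for a \emph{general} parameter if it holds outside a proper algebraic subset. It then holds for almost every real parameter. We use two classical theorems on a morphism $\Phi:V\to V'$ of irreducible complex varieties.
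\begin{itemize}
\item If $V'=\PP^N$ and $\Phi$ has dense image, then the preimage of a general linear subspace of dimension at least one is irreducible (Bertini, see \cite[Theorem~3.3.1]{Laz}).
\item $\Phi$ is a locally trivial topological fibration over some nonempty Zariski open subset of $V'$ \cite[Corollaire~5.1]{Ver}.
\end{itemize}

\begin{theorem}\label{thm:rational}
Let $J_0,\dots,J_m$ be rational functions, let $U$ be the complement of their poles, and assume $\det\nabla^2J_\lambda(x)\not\equiv0$.
\begin{itemize}
\item[(i)] For general $a$, $J^a$ is completely traceable in $U$.
\item[(ii)] If $J_1-J_0$ has a nondegenerate critical point in $U$, possibly complex, then $J^a$ is completely traceable for $a=(-v,\dots,-v)$ with general $v\in\C^n$.
\item[(iii)] In both cases there is a proper algebraic set $\Sigma\subset\C^m$, finite if $m=1$, such that solutions of the ODE for $J^a$ started in $X(J^a)$ exist along every path in $\C^m\setminus\Sigma$.
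\end{itemize}
\end{theorem}
\begin{proof}
(i) The map $\Phi(x,\lambda)=(\nabla J_\lambda(x),\lambda)$ has Jacobian determinant $\det\nabla^2J_\lambda(x)$. The image of the set where this determinant is nonzero is open and constructible, so it contains a nonempty Zariski open subset of $\C^{n+m}$. We have $X(J^a)=\Phi^{-1}(L_a)$ with $L_a=\{(-a_\lambda,\lambda):\lambda\in\C^m\}$. The planes $L_a$ form a Zariski open subset of the Grassmannian of $m$-planes in $\PP^{n+m}$. Hence, for general $a$, $X(J^a)$ contains a regular point and is irreducible, in particular connected. The rank condition holds exactly if $a$ is a regular value of the projection from the smooth variety $\{(x,\lambda,a):\nabla J_\lambda(x)+a_\lambda=0\}$. By the algebraic Sard theorem this is true for general $a$.

(ii) Put $F(x,\lambda)=\nabla J_\lambda(x)$, so that $X(J^a)=F^{-1}(v)$. Let $V\ne\emptyset$ be a Zariski open set of regular values over which $F$ is a fibration, and let $v\in V$. Since $F^{-1}(V)$ is Zariski open, it is path connected. The loops in $V$ based at $v$ therefore permute the components of $F^{-1}(v)$ transitively.

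For $\lambda=(1/s,0,\dots,0)$ the equation $F=v$ reads
\[
\nabla(J_1-J_0)(x)+s\bigl(\nabla J_0(x)-v\bigr)=0.
\]
For small $|s|$, uniformly for $v$ in compact sets, it has a unique solution $x_s(v)$ near the given critical point, and this solution is continuous in $(s,v)$. For fixed $v$ and $s$ in a small punctured disc, these solutions give regular points in one component of $F^{-1}(v)$. For any loop $v(t)$ and small fixed $s\neq0$, the path $x_s(v(t))$ gives a closed lift. So every loop fixes this component, and by transitivity there is no other one.

(iii) The projection $X(J^a)\to\C^m$ is a dominant morphism between irreducible varieties of dimension $m$. Outside a proper algebraic set it is a finite unramified covering, and there all paths lift to paths of regular points.
\end{proof}

\begin{remark}
The ODE for $J^a$ in (ii) is the ODE for $J$ itself, and $v$ is the residual of the initial value. For $m=1$ and $\|v\|\le\varepsilon$, these are the $\varepsilon$-critical trajectories of \cite[Proposition~5]{BDGK}. Almost every one of them thus continues to the whole level set $\{\nabla J_\lambda(x)=v\}$, up to finitely many points.
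\end{remark}

\begin{corollary}\label{cor:generic}
Almost every tuple of real polynomials of a given degree at least two is completely traceable in $\C^n$. Among tuples of real entire functions, with the topology of locally uniform convergence, the completely traceable ones form a dense $G_\delta$ set.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:rational}(i) and Fubini's theorem. It implies density in the second claim. Let $\mathcal G_\ell$ be the set of entire $J$ for which all points of $X(J)$ of norm at most $\ell$ lie in a connected subset of $X(J)$ that contains a regular point and satisfies the rank condition. The completely traceable tuples form $\bigcap_\ell\mathcal G_\ell$. It suffices to show that each such $J$ is an interior point of $\mathcal G_\ell$.

Choose a compact connected set $Z\subset X(J)$ whose relative interior contains a regular point and all points of norm at most $\ell$. For $J'$ close to $J$, the implicit function theorem shows that a normal disc of fixed small radius at $z\in Z$ meets $X(J')$ in exactly one point. This point depends continuously on $z$ and satisfies the rank condition. For $J'$ close enough, the connected set so obtained contains a regular point and all points of $X(J')$ of norm at most $\ell$.
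\end{proof}

\subsection{Analytic objectives}\label{sec:analytic}
We now only assume that $J$ is holomorphic on some neighborhood of $K$, however thin. Our aim is one perturbation that works for all such $J$. It will be built from the homogeneous polynomials
\begin{equation}\label{eq:S}
S_j(z)=\sum_{i=1}^nz_i^k\,A_{ji}(z),\qquad j=0,\dots,m,
\end{equation}
where the $A_{ji}$ are quadratic forms. Let $A\in\C^N$ be the vector of all their coefficients. Note that $N$ does not depend on $k$.

\begin{lemma}\label{lem:dist}
Let $P_k\ne0$ be polynomials on $\C^N$ of degree at most $k^c$. There is $c'$ such that almost every $A\in[-1,1]^N$ has distance at least $k^{-c'}$ from the complex zero set of $P_k$ for all large $k$.
\end{lemma}
\begin{proof}
Put $D=k^c$ and $T=k^2N(D+1)^{N+2}$. A nonzero univariate polynomial $g$ of degree at most $D$ satisfies $|g'|\le T|g|$ at distance at least $D/T$ from its roots. Hence this inequality holds outside a fraction $D^2/T$ of $[-1,1]$. We apply this in each coordinate direction to each nonzero derivative $\partial^\alpha P_k$. By Fubini's theorem, outside a fraction $N(D+1)^ND^2/T\le k^{-2}$ of the cube we have $P_k(A)\ne0$ and $|\partial^\alpha P_k(A)|\le T^{|\alpha|}|P_k(A)|$ for all $\alpha$. Taylor's formula then gives
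\[
|P_k(A+A')-P_k(A)|\le(e^{T\|A'\|_1}-1)|P_k(A)|<|P_k(A)|\quad\text{if }\|A'\|_1\le1/(2T).
\]
The Borel-Cantelli lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:forms}
There is $\kappa=\kappa(n,m)$ such that, for almost every $A\in[-1,1]^N$ and all large $k$, the following holds for all unit vectors $u\in\C^n$ and $w\in\C^{m+1}$:
\begin{itemize}
\item[(i)] $\|\nabla S_w(z)\|+\|\nabla^2S_w(z)u\|+\max_j|u\cdot\nabla S_j(z)|\ge k^{-\kappa}$ whenever $\|z\|_\infty=1$;
\item[(ii)] $\|\nabla^2S_0(e_1)u\|\ge k^{-\kappa}$, where $e_1=(1,0,\dots,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We first describe the exactly degenerate coefficient vectors. Put $f_j(\zeta)=S_j(1,\zeta)$ for $\zeta\in\C^{n-1}$. Changing $A_{j1}$ adds an arbitrary polynomial of degree at most two to $f_j$. Call $A\in\C^N$ \emph{degenerate} if there are $\zeta$, $w\ne0$ and $0\ne(\beta,y)\in\C\times\C^{n-1}$ such that, at $\zeta$,
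\begin{equation}\label{eq:deg}
f_w=0,\qquad\nabla f_w=0,\qquad\nabla^2f_w\,y=0,\qquad\beta f_j+y\cdot\nabla f_j=0\quad(j=0,\dots,m).
\end{equation}
For fixed $(\zeta,[w],[\beta:y])$ these equations are linear in $A$, and the second order jets of $f_0,\dots,f_m$ at $\zeta$ can be prescribed freely. If $y\ne0$, there are $2n-1+m$ independent equations and $2n-2+m$ parameters. If $y=0$, there are $n+m$ independent equations and $n-1+m$ parameters. So the degenerate vectors form a constructible set of dimension less than $N$.

In each affine chart for $[w]$ and $[\beta:y]$, the equations have degree at most $k+5$ in a fixed number of variables. By B\'ezout's inequality, their solution set has degree bounded by a fixed power of $k$. Projection does not increase the degree, and a proper variety of degree $D$ lies in a hypersurface of degree at most $D$; see \cite{Hei} for these facts. We also include the degenerate vectors obtained when another coordinate takes the role of $z_1$. By Lemma~\ref{lem:dist}, almost every $A$ has distance at least $k^{-c'}$ from all degenerate vectors for large $k$.

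Suppose now that the left side of (i) is at most some small $\delta>0$. We show that there is a degenerate vector within distance $O(k\sqrt\delta)$ of $A$, with constants depending only on $n$ and $m$. This proves (i).

After permuting coordinates and multiplying $z$ by a phase, we have $z=(1,\zeta)$ with $\|\zeta\|_\infty\le1$. Write $u=\alpha z+(0,y)$ and $\beta=(k+2)\alpha$. Then $|\alpha|+\|y\|$ is bounded above and below by positive constants. Euler's identities $z\cdot\nabla S_j=(k+2)S_j$ and $\nabla^2S_w\,z=(k+1)\nabla S_w$ show that all left sides in \eqref{eq:deg} are $O(k\delta)$, and that $\beta f_w=O(\delta)$.

If $\|y\|\le\sqrt\delta$, we replace $y$ by $0$ and put $Q=0$. Since $\nabla f_j=O(k)$, the last expressions in \eqref{eq:deg} are then $O(k\sqrt\delta)$. Otherwise we put $e=y/\|y\|$, $b=\nabla^2f_w\,e$ and
\[
Q=b\bar e^\top+\bar eb^\top-(b\cdot e)\,\bar e\bar e^\top.
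\]
In both cases $Q$ is symmetric, $Qy=\nabla^2f_w\,y$, $\|Q\|=O(k\sqrt\delta)$, and $|\beta|+\|y\|$ is bounded below.

Let $g$ be the quadratic polynomial with value $f_w(\zeta)$, gradient $\nabla f_w(\zeta)$ and Hessian $Q$ at $\zeta$. Subtracting $\bar w_jg$ from each $f_j$ makes the first three equations of \eqref{eq:deg} exact. The remaining residuals $r_j=\beta f_j+y\cdot\nabla f_j$ are $O(k\sqrt\delta)$ and now satisfy $\sum_jw_jr_j=0$. Finally, subtract from $f_j$ the affine function
\[
\zeta'\mapsto r_j\,\frac{\bar\beta+\bar y\cdot(\zeta'-\zeta)}{|\beta|^2+\|y\|^2}.
\]
This leaves $f_w$ unchanged and removes the residuals. In total, $A$ has changed by $O(k\sqrt\delta)$.

(ii) For $k\ge3$, only $z_1^kA_{01}$ contributes to $\nabla^2S_0(e_1)$. The determinant of this matrix is a polynomial in $(k,A)$. It is nonzero, as $A_{01}=z\cdot z$ shows. For almost every $A$ it is therefore a nonzero polynomial in $k$, and so it is bounded away from zero for large $k$. The entries are $O(k^2)$, and the claim follows.
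\end{proof}

\begin{theorem}\label{thm:analytic}
Let $U\subseteq\C^n$ be an open neighborhood of $K$. There are a domain $U'$ with $K\subset U'\subseteq U$, a real polynomial map $\varphi:\C^n\to\C^n$ and a constant $C$, depending only on $K$, $U$ and $m$, with the following property. For all $M\ge1$ and $0<\varepsilon\le\frac12$ there are real polynomials $R=(R_0,\dots,R_m)$ such that
\begin{itemize}
\item[(i)] $\|R\|_K\le\varepsilon$ and $\deg R_j\le C\log(M/\varepsilon)$;
\item[(ii)] for every $J$ that is holomorphic on $U$ with $|J_j|\le M$, and for almost every $a\in(-1,1)^{n(m+1)}$, the objectives $J_j+R_j+a_j\cdot\varphi$ are completely traceable in $U'$.
\end{itemize}
\end{theorem}

Thus $R$ and a small random $a$ can be chosen before $J$ is known. The idea is that $R$ is negligible on $K$ but dominates $J$ on $\partial U'$. We can then switch $J$ off without changing the topology of the critical set, which reduces the claim to the polynomial case.

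\begin{proof}
\emph{Step 1: Construction.} We may assume $K=[-1,1]^n$. Choose an open rectangle $\Omega\supset[-1,1]$, symmetric about the real axis, with $\Omega^n\subseteq U$. Let $\psi$ be a real conformal map from $\Omega$ onto the unit disc, and fix $\max_{[-1,1]}|\psi|<r_1<r_2<r_3<1$. By Runge's theorem and symmetrization, we can approximate $\psi$ on $\{|\psi|\le r_3\}$ by a real polynomial $\chi$. If the error is small, then $|\chi|<r_1$ on $[-1,1]$, and by Rouch\'e's theorem $\chi$ takes each value of modulus less than $r_2$ exactly once in $\{|\psi|<r_3\}$. So $\varphi(x)=(\chi(x_i)/r_1)_i$ maps a neighborhood $W\subseteq U$ of $K$ biholomorphically onto a polydisc $\Pi$ of radius larger than one. Moreover, $\|\varphi\|_\infty\le r$ on $K$ for some $r\in(0,1)$.

Choose an integer $q\ge1$ and a number $\theta$ with $r<\theta<s_0:=n^{-1/(2q)}$. Put
\[
\nu(z)=\sum_i|z_i|^{2q},\qquad B=\{\nu<1\},\qquad U'=W\cap\varphi^{-1}(B).
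\]
Then $\varphi(K)\subset B$ and $\overline B\subset\Pi$, and $\nu(z)\ge1$ implies $\|z\|_\infty\ge s_0$. Fix $A$ as in Lemma~\ref{lem:forms} and set
\[
R_j=\theta^{-k}S_j\circ\varphi,\qquad\eta=M(\theta/s_0)^k.
\]
From now on, implied constants depend only on $K$, $U$ and $m$. We have $\|R\|_K=O(k^2(r/\theta)^k)$. Take $k=\lceil C'\log(M/\varepsilon)\rceil$ with $C'$ large. Then Lemma~\ref{lem:forms} applies, (i) holds, and $k^{\kappa+1}\eta$ is smaller than any constant needed below.

Complete traceability is invariant under biholomorphic changes of variables, so we work in the coordinate $z=\varphi(x)$. For $(t,a)$ in the complex polydisc $\mathcal P=\{|t|<2,\ \|a\|_\infty<1\}$ define
\[
G_j(z)=\theta^{-k}S_j(z)+t\,J_j(\varphi^{-1}(z))+a_j\cdot z,\qquad
Y_{t,a}=\{(z,[w])\in\overline B\times\PP^m:\nabla G_w(z)=0\}.
\]
The objectives in (ii) correspond to $t=1$. For $t=0$, $G$ is defined on all of $\C^n$.

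\emph{Step 2: No degeneracy at the boundary.} Let $\nabla G_w(z)=0$ with $\|w\|=1$. Assume either that $\nu(z)=1$, or that $t=0$ and $\nu(z)\ge1$. Write $\partial\nu=(\partial\nu/\partial z_i)_i$. We claim that
\begin{equation}\label{eq:onto}
\{\xi:\partial\nu(z)\cdot\xi=0\}\times\C^{m+1}\to\C^n,\qquad(\xi,\omega)\mapsto\nabla^2G_w(z)\xi+\nabla G_\omega(z),
\end{equation}
is onto. Put $s=\|z\|_\infty\ge s_0$ and $z'=z/s$, and write $\theta^ks^{-k-2}G_j(s\,\cdot)=S_j+E_j$. By Cauchy's estimates, the first and second derivatives of $E_j$ at $z'$ are $O(\eta)$. In particular, $\nabla S_w(z')=O(\eta)$. If \eqref{eq:onto} is not onto, there are a unit vector $u$ and $c\in\C$ with
\[
u\cdot\nabla(S_j+E_j)(z')=0\quad\text{for all }j,\qquad\nabla^2(S_w+E_w)(z')\,u=c\,\partial\nu(z').
\]
We multiply the second equation by $z'$ and use Euler's identity to get
\[
c\,q\,\nu(z')=(k+1)\,u\cdot\nabla S_w(z')+O(\eta)=O(k\eta).
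\]
Since $\nu(z')\ge1$, we have $c=O(k\eta)$. All three terms in Lemma~\ref{lem:forms}(i) are then $O(k\eta)$ at $z'$. This contradicts the choice of $k$ and proves the claim. As $d\nu\ne0$ and $d\nu(\xi)=2\operatorname{Re}(\partial\nu\cdot\xi)$, the equations $\nabla G_w=0$ and $\nu=\text{const}$ have independent real differentials with respect to $(z,[w])$ at all such points.

\emph{Step 3: Almost all $Y_{t,a}$ are diffeomorphic.} The equation $\nabla G_w(z)=0$ has full rank with respect to $a$. By Step~2, the union $\mathcal Y$ of the sets $Y_{t,a}\times\{(t,a)\}$ is therefore a manifold with boundary whose interior is a complex manifold. The projection $\pi:\mathcal Y\to\mathcal P$ is proper, and by Step~2 its restriction to the boundary is a submersion. So the critical points of $\pi$ form an analytic subset of the interior on which $\pi$ is proper. By Remmert's proper mapping theorem, the set $\mathcal D$ of critical values is analytic in $\mathcal P$.

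A point is critical exactly if $\nabla G_w(z)$ has rank less than $n$ with respect to $(z,[w])$. Sard's theorem, applied with $t$ fixed, thus shows that each slice $\mathcal D_t=\{a:(t,a)\in\mathcal D\}$ is a proper analytic subset. In particular, $\mathcal P\setminus\mathcal D$ is connected. By Ehresmann's theorem, a proper submersion that is also a submersion on the boundary is a locally trivial fibration \cite{Lam}. Hence all $Y_{t,a}$ with $(t,a)\notin\mathcal D$ are diffeomorphic.

\emph{Step 4: They are nonempty and connected.} Let $t=0$ and $Y=\{(z,[w])\in\C^n\times\PP^m:\nabla G_w(z)=0\}$. For almost every complex $a$, Sard's theorem shows that $Y$ is a manifold of dimension $m$, and that its part in $\{\sum_jw_j=0\}$ is empty or of dimension $m-1$. The remaining part is then dense, and it equals $X(G)$. By Lemma~\ref{lem:forms}(ii) and Theorem~\ref{thm:rational}(i), $X(G)$ is nonempty and connected for general $a$. So we can choose $a\notin\mathcal D_0$ for which $Y$ is a nonempty connected manifold. The function $\nu$ is proper on $Y$, and by Step~2 it has no critical points in $\{\nu\ge1\}$. Its negative gradient flow retracts $Y$ onto $Y_{0,a}$. Thus $Y_{0,a}$ is nonempty and connected. By Step~3, so are $Y_{1,a}$ and its interior for every $a\notin\mathcal D_1$.

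\emph{Step 5: Regular points.} Let $t=1$. The function $g(z,w)=(\sum_jw_j)\det\nabla^2G_w(z)$ does not depend on $a$. Since $\theta^k\nabla^2G_0(e_1)=\nabla^2S_0(e_1)+O(\eta)$, Lemma~\ref{lem:forms}(ii) gives $g\not\equiv0$. Let $a^*\notin\mathcal D_1$ be real. Near an interior point of $Y_{1,a^*}$ we choose holomorphic coordinates $(a,\tau)$ on $\mathcal Y\cap\{t=1\}$ and an affine chart for $[w]$. The projection to $B\times\PP^m$ is open there, because $\nabla G_w(z)=0$ can be solved for one of the $a_j$. Hence $g(\cdot,\tau_0)\not\equiv0$ for some $\tau_0$ in these coordinates. For almost every real $a$ near $a^*$, the interior of $Y_{1,a}$ therefore contains a point with $g\ne0$.

Countably many such neighborhoods cover the real $a\notin\mathcal D_1$, and the real points of $\mathcal D_1$ form a null set. So, for almost every real $a$, the set $X(G)$ over $B$ contains a regular point. It arises from the connected interior of $Y_{1,a}$ by removing the proper analytic subset $\{\sum_jw_j=0\}$, and hence it is connected. The rank condition holds because $a\notin\mathcal D_1$.
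\end{proof}

\subsection{Smooth objectives and stability}\label{sec:smooth}
We return to the hypotheses of \cite[Theorem~2]{BDGK} and describe what one initial value reveals about the original problem.

\begin{theorem}\label{thm:main}
Let $J$ be twice continuously differentiable near $K$, with Hessians that are $L$-Lipschitz on $K$. Let $x_0\in\operatorname{int}K$ satisfy the strict second order conditions for some $\lambda_0\in\Delta$. For every sufficiently small $\varepsilon>0$ there are real objectives $\tilde J$, completely traceable in a neighborhood of $K$, with $\|\tilde J-J\|_K\le\varepsilon$. Any such $\tilde J$ has a real regular point $(\tilde x_0,\lambda_0)$ with $\tilde x_0=x_0+O(\varepsilon)$, and the following holds for its ODE \eqref{eq:ode} started there.
\begin{itemize}
\item[(i)] Let $\mathcal T$ be the set of $x\in K$ for which some $(x,\lambda)$ with $\lambda\in\Delta$ lies in the closure of the real points reached along polygonal paths. Then $\mathcal T$ is the entire Pareto critical set of $\tilde J$ in $K$.
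\item[(ii)] Let $\lambda\in\Delta$, $\nabla J_\lambda(\bar x)=0$ and $\|\nabla^2J_\lambda(\bar x)^{-1}\|\le1/\Lambda$. Assume $\varepsilon\le\min\{\Lambda/4,\Lambda^2/(8L)\}$ and that the closed ball of radius $2\varepsilon/\Lambda$ about $\bar x$ lies in $K$. Then the ODE reaches a point $(\tilde x,\lambda)$ with $\tilde x$ in this ball. The Hessians $\nabla^2\tilde J_\lambda(\tilde x)$ and $\nabla^2J_\lambda(\bar x)$ have the same inertia.
\item[(iii)] Let $\bar x$ be the center of a closed ball in $K$ that contains no other point $x$ with $J(x)\le J(\bar x)$. If $\varepsilon$ is small enough, this ball contains a point of $\mathcal T$ that is locally Pareto optimal for $\tilde J$.
\item[(iv)] Assume that for each $y\in\partial K$ there is $y'\in K$ with $J_j(y')<J_j(y)-2\varepsilon$ for all $j$. Then the points of $\mathcal T$ that are nondominated within $\mathcal T$ with respect to $\tilde J$ are exactly the Pareto optimal points of $\tilde J$ on $K$. For every $x\in K$, one of them, $\tilde x$, satisfies $J_j(\tilde x)\le J_j(x)+2\varepsilon$ for all $j$.
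\end{itemize}
\end{theorem}
\begin{proof}
For analytic $J$, we obtain $\tilde J$ from Theorem~\ref{thm:analytic} with small $a$. Otherwise we first cut $J$ off outside a neighborhood of $K$ and convolve it with a Gaussian of variance $\sigma^2$. The result is real and entire. It converges to $J$ in $\|\cdot\|_K$ as $\sigma\to0$, and on $\{\|\operatorname{Im}x\|<1\}$ it is bounded by $e^{1/(2\sigma^2)}$ times the supremum of the cut off objectives. So Theorem~\ref{thm:analytic} applies to it.

In the situation of (ii), put $H=\nabla^2J_\lambda(\bar x)$. On the ball we have
\[
\|\nabla^2\tilde J_\lambda-H\|\le\varepsilon+2L\varepsilon/\Lambda\le\Lambda/2.
\]
Hence $x\mapsto x-H^{-1}\nabla\tilde J_\lambda(x)$ is a contraction with constant $\frac12$ that moves $\bar x$ by at most $\varepsilon/\Lambda$. Its fixed point $\tilde x$ lies in the ball and gives a regular point with the inertia of $H$. For $\bar x=x_0$ this yields $\tilde x_0$. Now (i) and (ii) follow from Lemma~\ref{lem:trace}.

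For a compact set $K'\subseteq K$ and $x\in K'$, minimize $\sum_j\tilde J_j$ over $\{y\in K':\tilde J(y)\le\tilde J(x)\}$. A minimizer $\tilde x$ is Pareto optimal for $\tilde J$ on $K'$ and satisfies $J_j(\tilde x)\le J_j(x)+2\varepsilon$ for all $j$.

For (iii), take the ball as $K'$ and $x=\bar x$. The function $\max_j(J_j-J_j(\bar x))$ has a positive minimum on $\partial K'$. For small $\varepsilon$, the point $\tilde x$ is therefore interior and lies in $\mathcal T$. For (iv), take $K'=K$. Every boundary point is dominated with respect to $\tilde J$, so all Pareto optimal points lie in $\mathcal T$. Every other point of $\mathcal T$ is dominated by one of them.
\end{proof}

\begin{remark}
The assumption in (iv) holds for coercive objectives if $K$ is large enough. Statement (ii) applies to every point of every curve provided by \cite[Theorem~2]{BDGK}, whatever its initial value. Compact pieces of these curves in $\operatorname{int}K$ are thus recovered up to $O(\varepsilon)$ from the single point $\tilde x_0$. Statements (iii) and (iv) need no nondegeneracy at the Pareto optimal points.
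\end{remark}

\section{Complete Pareto front tracing by numerical integration}\label{sec:num}
Let $m=1$, and let $J$ be real and completely traceable in $U\supset K$. The paths in Lemma~\ref{lem:trace} are not known in advance, so we draw them at random. When a path returns to a real point, we follow the real curve with a time rescaled form of \eqref{eq:ode}, as in Branin's method \cite{Bra}:
\begin{equation}\label{eq:real}
\dot x=\operatorname{adj}\bigl(\nabla^2J_\lambda(x)\bigr)\bigl(\nabla J_0(x)-\nabla J_1(x)\bigr),\qquad\dot\lambda=\det\nabla^2J_\lambda(x).
\end{equation}
This vector field conserves $\nabla J_\lambda(x)$. Up to sign, its components are the maximal minors of the Jacobian in the rank condition. It therefore has no zeros on $X(J)$, even where the Hessian is singular. In Algorithm~\ref{alg}, an integration is abandoned as soon as its right hand side is undefined, and the real iterates computed so far are kept.

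\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\lambda_0$ and an approximation of $x_0$, where $(x_0,\lambda_0)\in X(J)$ is real and regular; number of trials $N$; an explicit Runge-Kutta method of order $p$; step size $h$ with $1/h\in\mathbb N$}
\Output{real arcs in $\R^n\times\R$}
\For{$i=1,\dots,N$}{
draw $\ell\ge1$ with probability $2^{-\ell}$\;
draw independent standard Gaussians $\mu_1,\dots,\mu_\ell\in\C$ and $\mu\in\R$\;
integrate \eqref{eq:ode} from the initial value along the polygon $\lambda_0,\mu_1,\dots,\mu_\ell,\mu$ with $1/h$ steps per edge, and call the result $y$\;
integrate \eqref{eq:real} from $(\operatorname{Re}y,\mu)$ for unit time in both directions with step size $h$\;
output the piecewise polynomial interpolant of degree $p$ of these real iterates\;
}
\caption{Complete Pareto front tracing}\label{alg}
\end{algorithm}

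\begin{theorem}\label{thm:num}
There are $C_0$ and $\varrho<1$, independent of $N$ and $h$, such that with probability at least $1-C_0\varrho^N$ the polygons drawn in Algorithm~\ref{alg} have the following property. There are $C,h_0>0$ such that, for every step size $h\le h_0$ and initial error $\delta\le h_0$, every point of $X(J)\cap(K\times[0,1])$ lies within $C(h^p+\delta)$ of the output.

Conversely, on each compact subset of $(U\cap\R^n)\times\R$, the distance of $(x,\lambda)$ from the real points of $X(J)$ is at most a constant times $\|\nabla J_\lambda(x)\|$. Spurious output can thus be recognized by its residual.
\end{theorem}
\begin{proof}
Let $z\in X(J)\cap(K\times[0,1])$. Choose $0<\tau\le\frac13$ such that the solution of \eqref{eq:real} through $z$ exists on $[-3\tau,3\tau]$. The arc $\Gamma_z$ traversed during $(-\tau,\tau)$ is an open neighborhood of $z$ in the real curve. By Lemma~\ref{lem:trace}, some polygon leads to a regular point of $\Gamma_z$. Near that point $X(J)$ is the graph of a real holomorphic function of $\lambda$. By continuous dependence, all polygons with nearby vertices and a real last vertex also lead to $\Gamma_z$. Each trial therefore reaches $\Gamma_z$ with positive probability.

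Finitely many of these arcs, say $C_0$, cover the compact set $X(J)\cap(K\times[0,1])$. Let $1-\varrho$ be the smallest of their probabilities. Then all of them are reached with probability at least $1-C_0\varrho^N$.

For each arc, fix a successful polygon. The exact solution along it stays in a compact set on which \eqref{eq:ode} is smooth on each edge. From its end point, the solution of \eqref{eq:real} covers $\Gamma_z$ at times of modulus less than $2\tau<1$. The global error estimate for Runge-Kutta methods \cite[Section~II.3]{HNW} gives the error $O(h^p+\delta)$ at the corresponding nodes. Interpolation of degree $p$ preserves this order.

The converse estimate holds near each real point of $X(J)$, because $\nabla J_\lambda(x)$ is a submersion there. On the rest of the compact set the residual is bounded away from zero.
\end{proof}

\section{An example and sharpness of the results}\label{sec:example}
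Consider the coercive bi-criteria problem
\[
J_0=(x_1+1)^2+V,\qquad J_1=(x_1-1)^2+V,\qquad V=6x_1^2x_2^2+3x_2^4-24x_2^3+30x_2^2,
\]
with $K=[-6,6]^2$. The equation $\nabla J_\lambda(x)=(0,v)$ reads
\begin{equation}\label{eq:ex}
2\lambda-1=x_1(1+6x_2^2),\qquad12x_2\bigl(x_1^2+(x_2-3)^2-4\bigr)=v.
\end{equation}
For $v=0$, the solutions in $x$ form a line and a circle. Started at $x_0=0$ and $\lambda_0=\frac12$, the ODE has the solution $x(\lambda)=(2\lambda-1,0)$, with Hessian $\operatorname{diag}(2,12x_1^2+60)$. So \cite[Theorem~2]{BDGK} applies on all of $[0,1]$. However, $J\ge0$ along this solution, whereas $J(0,5)=(-374,-374)$. No traced point is Pareto optimal, and the Pareto set lies on the circle.

Now start the same ODE at $(0,\delta)$ with small $\delta\ne0$, so that $v=12\delta(\delta-1)(\delta-5)$. The second equation in \eqref{eq:ex} becomes
\[
x_1^2=\frac{v/12-x_2(x_2-1)(x_2-5)}{x_2}.
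\]
The numerator has three simple nonzero roots. The curve is therefore a smooth connected double cover of $\C\setminus\{0\}$, and the objectives $J_j-vx_2$ are completely traceable. Complex weights now lead from $(0,\delta)$ to their global Pareto set.

\begin{proposition}\label{prop:sharp}
In this example, let $U=\{|\operatorname{Re}x_i|<7,\ |\operatorname{Im}x_i|<1,\ i=1,2\}$.
\begin{itemize}
\item[(i)] The perturbation is necessary: no solution of the ODE for $J$ started at $x_0=0$, $\lambda_0=\frac12$ leaves the line $x_2=0$, whatever the complex path.
\item[(ii)] Complex weights are necessary: if $\|\tilde J-J\|_K$ is small, no real path of points at which $\nabla\tilde J_0$ and $\nabla\tilde J_1$ are linearly dependent crosses the circle $x_1^2+(x_2-3)^2=\frac{25}4$. This circle separates $x_0$ from the Pareto set of $J$.
\item[(iii)] The dependence of the degree on $\varepsilon$ in Theorem~\ref{thm:analytic} is optimal: let $R_0,R_1$ be real polynomials of degree at most $D$ with $\|R\|_K\le\varepsilon$, such that $J+R$ is completely traceable in a domain between $K$ and $U$. Then $D\ge c\log(1/\varepsilon)$ for small $\varepsilon$, with an absolute constant $c>0$.
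\end{itemize}
\end{proposition}
\begin{proof}
Statement (i) follows from the uniqueness of solutions. For the other two we use
\[
\det(\nabla J_0,\nabla J_1)=48x_2\bigl(x_1^2+(x_2-3)^2-4\bigr).
\]
On the circle in (ii), which lies in $K$, this determinant is at least $54$. It remains positive after a small perturbation.

(iii) For $x\in U$ with $|x_2|=\frac14$, the last factor has real part larger than $2$. The determinant then has modulus at least $24$. By Bernstein's inequality for the growth of polynomials off an interval, applied in each variable, and by Cauchy's estimates, the first two derivatives of $R$ are at most $C^{D+1}\varepsilon$ on $U$. Suppose that this number is below a small absolute constant. Then $X(J+R)$ has no point with $|x_2|=\frac14$. On the other hand, the nondegenerate critical points $(0,0)$ and $(0,5)$ of $J_{1/2}$ persist. So $X(J+R)$ is disconnected, a contradiction. Hence $C^{D+1}\varepsilon$ is bounded below, which proves the claim.
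\end{proof}

Statement (ii) covers all real weights, including infinite ones. In particular, the real compactifications of \cite{MKLK} cannot reach the Pareto set from $x_0$ in this example.

\section{Conclusion and Outlook}
We have shown that the Pareto tracing ODE becomes a global method once the weights may be complex. From one initial value it recovers all Pareto critical points, exactly for generic polynomial and entire problems and after an arbitrarily small perturbation in general. For analytic objectives the perturbation depends on $J$ only through a domain of analyticity and a bound, and its degree has the optimal order. In the bi-criteria case, Runge-Kutta methods keep their order across singular Hessians and on all components.

We do not obtain a complexity bound. The constants in Theorem~\ref{thm:num} depend on the problem, and they may deteriorate as the perturbation tends to zero. The method also needs the objectives, or smoothed versions of them, at complex arguments. Good distributions for the paths, a stopping criterion, and an extension to constraints are natural next questions.

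\begin{thebibliography}{99}\small
\bibitem{BDK} E.~Bergou, Y.~Diouane, V.~Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.
\bibitem{BDGK} M.~Bolten, O.~T.~Doganay, H.~Gottschalk, K.~Klamroth. Tracing locally Pareto-optimal points by numerical integration. \emph{SIAM J. Control Optim.} 59 (2021), 3302--3328. Numbering as in arXiv:2004.10820.
\bibitem{Bra} F.~H.~Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. \emph{IBM J. Res. Develop.} 16 (1972), 504--522.
\bibitem{Dem} J.~W.~Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.} 50 (1988), 449--480.
\bibitem{Duff} T.~Duff, C.~Hill, A.~Jensen, K.~Lee, A.~Leykin, J.~Sommars. Solving polynomial systems via homotopy continuation and monodromy. \emph{IMA J. Numer. Anal.} 39 (2019), 1421--1446.
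\bibitem{GZ} C.~B.~Garcia, W.~I.~Zangwill. Finding all solutions to polynomial systems and other systems of equations. \emph{Math. Programming} 16 (1979), 159--176.
\bibitem{HNW} E.~Hairer, S.~P.~N{\o}rsett, G.~Wanner. \emph{Solving Ordinary Differential Equations I}. 2nd ed., Springer, 1993.
\bibitem{Hei} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24 (1983), 239--277.
\bibitem{Hil} C.~Hillermeier. \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.
\bibitem{Lam} K.~Lamotke. The topology of complex projective varieties after S.~Lefschetz. \emph{Topology} 20 (1981), 15--51.
\bibitem{Laz} R.~Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem{LG} H.~Liu, P.~Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.
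\bibitem{LAC} K.~Liu, P.-A.~Absil, J.~Chen. MPFA: A Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857, 2026.
\bibitem{Lov} A.~Lovison. Singular continuation: Generating piecewise linear approximations to Pareto sets via global analysis. \emph{SIAM J. Optim.} 21 (2011), 463--490.
\bibitem{MHL} V.~Magron, D.~Henrion, J.-B.~Lasserre. Approximating Pareto curves using semidefinite relaxations. arXiv:1404.4772, 2014.
\bibitem{MKLK} A.~Manoj, M.~E.~Kavousanakis, S.~Liu, I.~G.~Kevrekidis. Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803, 2026.
\bibitem{MR} A.~Mart\'in del Campo, J.~I.~Rodriguez. Critical points via monodromy and local methods. arXiv:1503.01662, 2015.
\bibitem{Pot} A.~Potschka, F.~Logist, J.~F.~Van Impe, H.~G.~Bock. Tracing the Pareto frontier in bi-objective optimization problems by ODE techniques. \emph{Numer. Algorithms} 57 (2011), 217--233.
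\bibitem{RHW} J.~Rakowska, R.~T.~Haftka, L.~T.~Watson. Multi-objective control-structure optimization via homotopy methods. \emph{SIAM J. Optim.} 3 (1993), 654--667.
\bibitem{RVDM} H.~van Rooij, C.~Vermeersch, M.~Deferme, B.~De Moor. Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806, 2026.
\bibitem{SVW} A.~J.~Sommese, J.~Verschelde, C.~W.~Wampler. Using monodromy to decompose solution sets of polynomial systems into irreducible components. In \emph{Applications of Algebraic Geometry to Coding Theory, Physics and Computation}, Kluwer, 2001, 297--315.
\bibitem{Ver} J.-L.~Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini-Sard. \emph{Invent. Math.} 36 (1976), 295--312.
\end{thebibliography}
\end{document}
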